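\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cnt}{\mathsf{n}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{\textbf{On The Critical Feedback Rate Of Band-Limited Polynomial-Gaussian Fading Channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of real-valued reports per channel use that is needed to reach the capacity with perfect transmitter side information is determined. The channel matrix $H$ is known at the receiver and is a polynomial in a stationary Gaussian process with a band-limited spectral density. It is assumed that the bandwidth of $H^*H$ is below the symbol rate, and that water-filling uses all nonzero eigenmodes with positive probability. This includes slow Rayleigh fading with arbitrary spatial correlation. The critical rate is shown to be the information dimension rate $d$ of $H^*H$. Above $d$, it suffices to report periodically the power received on a random beam, with an arbitrarily small dither of the reporting instants and any fixed delay. Below $d$, no reports that are scheduled in advance and are polynomials of bounded degree suffice, even with the help of a digital feedback link of any finite rate. The converse extends to reports selected adaptively through that link, provided that the probability of using all eigenmodes is at least the normalized bandwidth of $H^*H$. For i.i.d.\ Rayleigh fading with $M$ transmit antennas, $L$ receive antennas and a Doppler support of measure $W$, it is shown that $d=2M\min(L,M)W$ if $L\le M$ or if the support is an interval.
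\end{abstract}

\section{Introduction}
The capacity of a fading channel depends on what the transmitter knows about the fading. Perfect channel state information (CSI) at both ends is treated in \cite{GV}, partial CSI in \cite{CS}, and delayed CSI in \cite{Vis}. In \cite{source}, the channel magnitude is reported once every $T$ channel uses, and the capacity is obtained as a function of $T$ for Markov fading. Periodic feedback for beamforming is studied in \cite{HHA}, also under a Markov model. Physical fading, however, has bounded Doppler shifts, and a first-order Markov model describes it poorly over long intervals \cite{TB}. Band-limited fading is predictable, which is exploited in \cite{CJKR} when the complex channel coefficients are fed back. This suggests a sharper form of the question in \cite{source}: how rarely can the receiver report before any capacity is lost?

Sampling theory does not settle this question. The density theorems of Landau \cite{Landau} and the theory of randomly timed samples \cite{Beutler} concern linear measurements. Recovery of band-limited functions from magnitudes is studied in \cite{Thakur,LLW}, using both past and future samples. Information dimension governs analog compression with generic measurement matrices \cite{WV,JP}, and related results hold for generic phaseless measurements \cite{RT}. The converses in \cite{WV,GS} require a linear encoder or a regular decoder. The converse in \cite{ABDKR} allows analytic encoders, but it concerns exact recovery in a fixed dimension. A loss of capacity requires an error that stays bounded away from zero as the block length grows.

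In this paper, we consider multiple-antenna channels whose matrix $H$ is a polynomial in a band-limited Gaussian process. Under two conditions, (A1) and (A2) below, we show that the critical number of reports per channel use is the information dimension rate $d$ of $H^*H$, in the sense of \cite{GK}. Dithered periodic reports of received power attain it. The converse covers all scheduled polynomial reports of bounded degree, accompanied by digital feedback of any finite rate, and puts no condition on the way the transmitter uses them. Under an explicit condition on the power, it also covers event-triggered reports and beams selected adaptively from finite codebooks. Under that condition, these schemes need as many reports as dithered periodic feedback does. For i.i.d.\ Rayleigh fading with one transmit antenna and an interval spectrum, the critical adaptive rate is found at every power.

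The proof rests on two general results. The first states that every stationary ergodic process whose bandwidth is below the symbol rate is determined by its \emph{past} dithered samples, once their rate exceeds its information dimension rate. The second states that the differential entropy of a bounded-degree polynomial map of $N$ Gaussian variables equals its expected log-Jacobian up to $O(N)$, uniformly in the coefficients. Several tools are borrowed. Lemma~\ref{alberti} is a form of a lemma of Alberti \cite{Alberti}. The use of B\'ezout's theorem to bound entropy from below follows \cite{Morg}. The opposite bound is in the spirit of Yomdin's quantitative Sard theorem \cite{Yomdin}; we obtain the required dependence on $N$ through a symplectic identity. We also use Gaussian rotations as in \cite{Kane} and the subharmonicity argument of Herman \cite{Herman}.

Section~\ref{general} gives the model and establishes the critical rate. Section~\ref{Ray} evaluates it for Rayleigh fading. Section~\ref{eval} compares feedback strategies, and Section~\ref{con} concludes.

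Logarithms are natural. The conjugate transpose of $A$ is $A^*$ and its Frobenius norm is $\|A\|$. The number of singular values of $A$ that are at least $c$ is $\cnt_c(A)$. The Jacobian matrix of $F$ is $\nabla F$, and $J_F=\det(\nabla F\,\nabla F^T)^{1/2}$. Entropy is $\Ent$, differential entropy is $h$, and $[Y]_\epsilon=\lfloor Y/\epsilon\rfloor$ coordinatewise. The letter $C$ denotes finite constants that do not depend on the block length $n$ or on the precisions $\epsilon,\delta\in(0,1)$. We often use the fact that, in a fixed dimension,
\begin{equation}\label{fact}
\E\|Y-\hat Y\|^2=O(\epsilon^2)\quad\Longrightarrow\quad \Ent([Y]_\epsilon\mid\hat Y)=O(1).
\end{equation}

\section{Band-Limited Channel With Periodic Feedback}\label{general}
The channel has $M$ transmit and $L$ receive antennas. At the integer time $i$, the received signal is
\[
y_i=H(i)x_i+z_i,
\]
where the $z_i$ are i.i.d.\ $\mathcal{CN}(0,I)$. The receiver knows the fading process
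\[
H(t)=\Gamma(G(t)),\qquad t\in\R .
\]
Here $G$ is a zero-mean stationary Gaussian process in $\R^a$ with a spectral density of bounded support, and $\Gamma$ is a complex polynomial matrix. We exclude $H\equiv0$. The process is mixing, since $G$ has a spectral density. Let $Q(t)=H(t)^*H(t)$, which we identify isometrically with a vector in $\R^{M^2}$. Its rank is almost surely a constant $\rho\ge1$.

The average power is at most $\mathcal P>0$. The water-filling covariance $\Sigma(Q)$ is obtained from $Q$ by replacing each eigenvalue $x$ with $(1/\nu-1/x)^+$, where $\nu$ is fixed by $\E\tr\Sigma(Q(0))=\mathcal P$. The capacity with perfect CSI at both ends is
\[
C_\infty=\E\log\det\big(I+Q(0)\Sigma(Q(0))\big).
\]
Time $i$ is called \emph{active} if all $\rho$ nonzero eigenvalues of $Q(i)$ exceed $\nu$. We assume:
\begin{itemize}
\item[(A1)] The spectrum of $Q$ lies in $[-B/2,B/2]$ for some $B<1$.
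\item[(A2)] The probability $p$ that a given time is active is positive.
\end{itemize}
By scaling, (A2) holds at every power if $\Gamma$ is homogeneous of positive degree. This covers correlated Rayleigh, keyhole and double-scattering channels. It also holds for Rician fading with a nonsingular covariance.

Let $\Ent_\epsilon$ be the entropy rate of the sequence $[Q(i)]_\epsilon$. The lower and upper information dimension rates \cite{GK} are
\[
\underline d=\liminf_{\epsilon\to0}\frac{\Ent_\epsilon}{\log(1/\epsilon)},\qquad
\overline d=\limsup_{\epsilon\to0}\frac{\Ent_\epsilon}{\log(1/\epsilon)} .
\]

\subsubsection*{Feedback}
Both ends know a random element $\omega$ that is independent of the fading, the noise and the message. For block length $n$, a \emph{feedback scheme} provides:
\begin{itemize}
\item a digital message $D$, which is any function of $\omega$ and the fading path with at most $e^{\beta n}$ values;
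\item $k$ real \emph{reports}, each a polynomial of degree at most $q$ in the real and imaginary parts of finitely many samples of $H$. The number $k$, the sampling instants and the coefficients are functions of $(D,\omega)$.
\end{itemize}
The constants $\beta$ and $q$ are arbitrary but do not depend on $n$. The \emph{report rate} is $\limsup_n\E k/n$. A scheme is \emph{scheduled} if $k$, the instants and the coefficients depend on $\omega$ alone. In a general scheme, $D$ can specify at which channel uses a report is sent and which beam of a finite codebook is measured. Invertible functions of reports, such as magnitudes, carry the same information. Some restriction on the reports is necessary, because one unrestricted real number can describe the whole fading path.

\emph{Dithered periodic feedback} with real period $T>0$ and dither $\kappa>0$ is the scheduled scheme with no digital message and with reports
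\begin{equation}\label{report}
V_j=\|H(jT+s_j)b_j\|^2=b_j^*Q(jT+s_j)b_j,\qquad j\ge1.
\end{equation}
The $s_j$ are uniform on $[0,\kappa]$ and the $b_j$ are $\mathcal{CN}(0,I)$. They are mutually independent and form $\omega$. Each report reaches the transmitter after a fixed delay $\tau\ge0$. For $L=M=1$, setting $\kappa=\tau=0$ gives the feedback of \cite{source}.

\subsubsection*{Encoding and Decoding}
The input $x_i$ is a function of the message, $\omega$, and the feedback received by time $i$, subject to $\frac1n\sum_i\E\|x_i\|^2\le\mathcal P$. The decoder uses the outputs, the fading path and $\omega$. Capacity is defined through vanishing average error probability. In the converse, all the feedback is given to the transmitter before the block starts.

\begin{thm}\label{main}
Under (A1) and (A2), $\underline d$ and $\overline d$ have a common value $d$, and the following hold.
\begin{itemize}
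\item[(a)] If $1/T>d$, dithered periodic feedback has capacity $C_\infty$, for every $\kappa>0$ and $\tau\ge0$.
\item[(b)] Every scheduled scheme with report rate less than $d$ has capacity strictly less than $C_\infty$.
\item[(c)] Every scheme with report rate less than $d-M^2(B-p)^+$ has capacity strictly less than $C_\infty$. In particular, $d$ is the critical rate of all schemes if $p\ge B$.
\end{itemize}
\end{thm}

We prove (a) with $\underline d$, and (b) and (c) with $\overline d$. If $\underline d<\overline d$, then (a) and (b) would contradict each other for $1/T$ between the two values. Hence $\underline d=\overline d$.

\subsection{Achievability}
We begin with a lemma on random curves.

\begin{lem}\label{alberti}
Let $f$ be a random $C^1$ function on $\R$, and let $t$ be an independent real variable with a bounded density. For $u<v$, define the measures
\[
m_1=\Pr\big(f'(t)<u,\ (t,f(t))\in\cdot\,\big),\qquad
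m_2=\Pr\big(f'(t)>v,\ (t,f(t))\in\cdot\,\big).
\]
Every finite measure that is absolutely continuous with respect to both $m_1$ and $m_2$ has a Lebesgue density on $\R^2$.
\end{lem}

\textit{Proof:} For a bounded rational interval $I$, define $m_{1,I}$ by replacing the event $\{f'(t)<u\}$ with $\{t\in I,\ f'<u\text{ on }I\}$. Define $m_{2,I}$ similarly. Then $m_1\le\sum_Im_{1,I}$ and $m_2\le\sum_Im_{2,I}$. If the lemma fails, there are therefore $I,I'$ and a nonzero singular measure $\sigma$ with $\sigma\le m_{1,I}$ and $\sigma\le m_{2,I'}$.

Let a superscript $\epsilon$ denote convolution in the second coordinate with the uniform law on $[-\epsilon,\epsilon]$. If $f_1'<u$ on $I$ and $f_2'>v$ on $I'$, the subset of $I\cap I'$ where $|f_1-f_2|\le2\epsilon$ has length at most $4\epsilon/(v-u)$. Using two independent copies of $f$, we get
\[
\int(\sigma^\epsilon)^2\le\int m_{1,I}^\epsilon\,m_{2,I'}^\epsilon\le\frac{C}{2\epsilon}\cdot\frac{4\epsilon}{v-u}.
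\]
Thus the weak limit $\sigma$ has a square-integrable density, which is a contradiction.\done

Extend (\ref{report}) to all $j\in\mathbb Z$. Put $\theta_j=(s_j,b_j)\in\R^{2M+1}$, and let $\cF_j$ be the completed $\sigma$-field generated by $(\theta_{j'},V_{j'})$, $j'\le j$. The next result uses neither Gaussianity nor the polynomial structure.

\begin{prop}\label{predict}
Let $Q$ be any strictly stationary Hermitian-matrix process of finite variance that satisfies (A1) and is ergodic under the shift by $T$. If $T\underline d<1$, the whole path $Q$ is $\cF_j$-measurable for every $j$.
\end{prop}

\textit{Proof:} Since $\E\|Q^{(l)}(0)\|^2\le(\pi B)^{2l}\E\|Q(0)\|^2$, we may take the paths to be real analytic. Let $\Omega_j$ be the event that the conditional law of $Q$ given $\cF_j$ is a point mass. These events increase with $j$ and have equal probabilities, so they coincide almost surely and are shift invariant. The pair formed by $Q$ and the i.i.d.\ sequence $\theta_j$ is ergodic. Hence $\Pr(\Omega_0)$ is $0$ or $1$. We suppose that it is $0$ and show that $T\underline d\ge1$.

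\emph{Step 1: a known derivative with an unknown slope.} The analytic function $\xi(s,b)=b^*Q(s)b$ determines $Q$, and is determined by its derivatives at $\theta_0$. List the multi-indices in order of nondecreasing degree. Let $\alpha$ be the first one for which the conditional law of $\partial^\alpha\xi(\theta_0)$ given $\cF_0$ is not a point mass. It exists almost surely and is $\cF_0$-measurable. It is nonzero, since $\xi(\theta_0)=V_0$.

Let $l$ be the first coordinate with $\alpha_l>0$. Fix $r$, and put $Y_0=\partial^{\alpha-e_l}\xi(\theta_0)$ if $|\alpha|\le r$ and $Y_0=0$ otherwise. By the minimality of $\alpha$, the variable $Y_0$ is $\cF_0$-measurable. Define $Y_j$ by shifting.

\emph{Step 2: this derivative has a conditional density.} The event $\{|\alpha|\le r\}$ is a countable union of events $\Omega'\in\cF_0$ of the following kind. On $\Omega'$ the index $\alpha$ is constant, and for some rationals $u<v$ and $\eta>0$,
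\[
\Pr(\partial^\alpha\xi(\theta_0)<u\mid\cF_0)\ge\eta,\qquad
\Pr(\partial^\alpha\xi(\theta_0)>v\mid\cF_0)\ge\eta .
\]
Fix such an event and its values of $\alpha$ and $l$. Let $t$ be coordinate $l$ of $\theta_0$, and let $\zeta$ consist of the other coordinates and the data generating $\cF_{-1}$. Let $f$ be $\partial^{\alpha-e_l}\xi$ as a function of coordinate $l$, with the other coordinates set to those of $\theta_0$. Then $t$ is independent of $(\zeta,f)$, and $Y_0=f(t)$ on $\Omega'$. As $(\zeta,t,Y_0)$ is $\cF_0$-measurable,
\[
\Pr\big(\Omega',\,(\zeta,t,Y_0)\in\cdot\,\big)\le\eta^{-1}\Pr\big(f'(t)<u,\,(\zeta,t,f(t))\in\cdot\,\big),
\]
and the same holds with $f'(t)>v$. Apply Lemma~\ref{alberti} conditionally on $\zeta$, and then condition on $t$. It follows that the part of the conditional law of $Y_0$ given $(\cF_{-1},\theta_0)$ contributed by $\{|\alpha|\le r\}$ has a density.

By the Lebesgue differentiation theorem, the conditional probability of the $\epsilon$-cell containing $Y_0$ is then $O(\epsilon)$ almost surely on $\{|\alpha|\le r\}$. Fatou's lemma gives
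\begin{equation}\label{full}
\liminf_{\epsilon\to0}\frac{\Ent([Y_0]_\epsilon\mid\cF_{-1},\theta_0)}{\log(1/\epsilon)}\ge\Pr(|\alpha|\le r).
\end{equation}

\emph{Step 3: counting entropy.} Each $Y_j$ is $\cF_j$-measurable, and later parameters $\theta_{j'}$ are independent of $\cF_j$. By the chain rule and stationarity,
\begin{equation}\label{chain}
n\,\Ent([Y_0]_\epsilon\mid\cF_{-1},\theta_0)\le\Ent([Y_1]_\epsilon,\dots,[Y_n]_\epsilon\mid\theta_1,\dots,\theta_n).
\end{equation}
By (A1), $Q(t)=\sum_iQ(i)\varphi(t-i)$ for a Schwartz function $\varphi$, and the series can be differentiated in mean square. Choose $\ell=\ell(\epsilon)$ large. The values $[Q(i)]_\epsilon$, $-\ell\le i\le nT+\ell$, then give estimates with mean-square error $O(\epsilon^2)$ of all derivatives of $Q$ up to order $r$ at the first $n$ reporting instants.

Each $Y_j$ is one of boundedly many linear combinations of these derivatives, with coefficients polynomial in $b_j$. By (\ref{fact}), the right side of (\ref{chain}) is at most the entropy of those quantized samples plus $Cn$. Letting $n\to\infty$ gives
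\[
\Ent([Y_0]_\epsilon\mid\cF_{-1},\theta_0)\le T\Ent_\epsilon+C .
\]
With (\ref{full}), this yields $\Pr(|\alpha|\le r)\le T\underline d$. Now let $r\to\infty$.\done

We can now prove (a). Let $j_i$ be the largest $j$ with $jT+\kappa+\tau\le i$. Let $\hat\Sigma_i$ be the conditional mean of $\Sigma(Q(i))$ given $(\theta_j,V_j)$, $1\le j\le j_i$. It is known at both ends, and $\E\tr\hat\Sigma_i=\mathcal P$.

Consider the mean-square error in estimating $\Sigma(Q(s))$ from $(\theta_j,V_j)$, $-m<j\le0$. It is continuous in $s$, and it decreases to zero as $m\to\infty$ by Proposition~\ref{predict} and martingale convergence. By Dini's theorem, the convergence is uniform for bounded $s$. Since $i-j_iT$ is bounded, stationarity gives $\E\|\hat\Sigma_i-\Sigma(Q(i))\|^2\to0$.

As in \cite{CS,source}, we use a single codebook with i.i.d.\ $\mathcal{CN}(0,I)$ symbols and multiply symbol $i$ by $\hat\Sigma_i^{1/2}$. Given the fading and $\omega$, the information density has variance $O(n)$ and mean $\sum_i\log\det(I+Q(i)\hat\Sigma_i)$. Each term differs from $\log\det(I+Q(i)\Sigma(Q(i)))$ by at most $\|Q(i)\|\,\|\hat\Sigma_i-\Sigma(Q(i))\|$. By the ergodic theorem, the normalized information density tends to $C_\infty$ in probability. Random coding therefore achieves every smaller rate \cite{VH}. After an arbitrarily small reduction of the power, Markov's inequality provides one codebook that has a small error probability and meets the power constraint. The bound (\ref{fano}) below shows that no larger rate is achievable.\done

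\subsection{Converse}
The reports are exact and may be arbitrarily ill conditioned. We therefore need an estimate that does not depend on their coefficients.

\begin{lem}\label{jac}
Let $Z$ be standard Gaussian in $\R^N$, and let $\cD$ satisfy $I(Z;\cD)<\infty$. Let $F:\R^N\to\R^k$ be a polynomial map of degree at most $q$ with $J_F\not\equiv0$, where $k$ and the coefficients are functions of $\cD$. Then $F(Z)$ has a conditional density $f$ given $\cD$, and
\begin{equation}\label{jacineq}
-c_qN\le\E\log\big[f(F(Z))\,J_F(Z)\big]\le c_qN+I(Z;\cD),
\end{equation}
where $c_q$ depends only on $q$. For $k=0$ we set $f=J_F=1$.
\end{lem}

\textit{Proof:} We argue conditionally on $\cD$ and average at the end. Let $\gamma$ be the standard Gaussian density and $\gamma_\cD$ the conditional density of $Z$. The density $f$ exists because $F$ is a submersion almost everywhere.

\emph{Upper bound.} For a set $I$ of $k$ coordinates, let $\Delta_I$ be the corresponding minor of $\nabla F$. With the other coordinates fixed, $F(z)=y$ has at most $q^k$ nonsingular solutions, by B\'ezout's theorem. A change of variables in $z_I$ gives $\int f(F)|\Delta_I|\gamma\,dz\le q^k$. Since $J_F\le\sum_I|\Delta_I|$,
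\[
\E\big[f(F(Z))J_F(Z)\gamma(Z)/\gamma_\cD(Z)\big]\le(2q)^N .
\]
Jensen's inequality proves the upper bound.

\emph{Lower bound.} For $\mu\in\R^k$ and $z_0\in\R^N$, define
\[
w=\nabla F(z)^T\mu,\qquad \phi(z,\mu)=\|z-z_0\|^2+\|w\|^2,\qquad
\Phi(y,\mu)=\min_{z:F(z)=y}\phi(z,\mu).
\]
The minimum over an empty set is $+\infty$. We claim that, for some $z_0$ with $\|z_0\|\le1$,
\begin{equation}\label{volume}
\iint e^{-2\pi\Phi(y,\mu)}\,dy\,d\mu\le e^{2\pi}2^N(2q)^{3N}.
\end{equation}
By Sard's theorem, we can choose $z_0$ so that $2z_0$ is a regular value of the map
\[
(z,\mu,\mu')\longmapsto 2z+\nabla_z\|w\|^2-\nabla F(z)^T\mu'
\]
from $\R^{N+2k}$ to $\R^N$. The corresponding level set $\mathcal M$ is a manifold of dimension $2k$. Almost every $y$ is a regular value of $F$. For such $y$, a minimizer in the definition of $\Phi(y,\mu)$, together with $\mu$ and its Lagrange multiplier $\mu'$, is a point of $\mathcal M$. By the area formula,
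\begin{equation}\label{area}
\iint e^{-2\pi\Phi}\,dy\,d\mu\le\int_{\mathcal M}e^{-2\pi\phi}\,\Big|\bigwedge_{j=1}^k(d\mu_j\wedge dF_j)\Big| .
\end{equation}
Now $\sum_j\mu_j\,dF_j=\sum_lw_l\,dz_l$. Taking the exterior derivative and then the $k$th exterior power, we obtain
\[
\bigwedge_{j=1}^k(d\mu_j\wedge dF_j)=\sum_{|I|=k}\ \bigwedge_{l\in I}(dw_l\wedge dz_l).
\]
Consider the map $(z_I,w_I):\mathcal M\to\R^{2k}$. The nonsingular preimages of a point are nonsingular solutions of $N+2k$ equations of degree at most $2q$ in $N+2k$ unknowns. There are at most $(2q)^{3N}$ of them. Moreover,
\[
e^{-2\pi\phi}\le e^{2\pi}e^{-\pi(\|z_I\|^2+\|w_I\|^2)},
\]
and the last factor has integral one over $\R^{2k}$. By the area formula, each $I$ contributes at most $e^{2\pi}(2q)^{3N}$ to (\ref{area}). This proves (\ref{volume}).

Given $Z$, draw $\mu$ from $\mathcal N(0,(\nabla F\nabla F^T)^{-1})$. Its density $g(\mu|Z)$ is at most $J_F(Z)$, and $\|w\|^2$ has mean $k$. Hence
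\[
\E\,\frac{e^{-2\pi\Phi(F(Z),\mu)}}{f(F(Z))J_F(Z)}
\le\E\,\frac{e^{-2\pi\Phi(F(Z),\mu)}}{f(F(Z))g(\mu|Z)}
\le\iint e^{-2\pi\Phi}\,dy\,d\mu .
\]
Also $\Phi(F(Z),\mu)\le2\|Z\|^2+2+\|w\|^2$, whose unconditional mean is at most $5N$. Jensen's inequality and (\ref{volume}) prove the lower bound.\done

Write $(G(1),\dots,G(n))$ as a linear function of a standard Gaussian vector $Z\in\R^N$, $N=an$, that is jointly Gaussian with $G$. Let $U(Z)\in\R^{M^2n}$ list the coordinates of $Q(1),\dots,Q(n)$. Increase $q$ so that it bounds the degrees of $Q$ and of the reports as polynomials in $G$. By the Hermite expansion, every polynomial $P$ of degree at most $q$ satisfies
\begin{equation}\label{hermite}
\E\|\nabla P(Z)\|^2\le q\,\E P(Z)^2 .
\end{equation}
Let $\cA$ be the set of active times. We denote by $(\nabla U)_\cA$ the rows of $\nabla U(Z)$ that belong to these times.

\begin{lem}\label{rank}
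For all $n$ and $\epsilon\in(0,1)$,
\begin{equation}\label{dimjac}
\Big|\Ent([U]_\epsilon)-\tfrac12\E\log\det\big(I+\epsilon^{-2}\nabla U\nabla U^T\big)\Big|\le Cn .
\end{equation}
Moreover, in each of the following cases there is $c\in(0,1)$ such that the bound holds for all large $n$:
\begin{itemize}
\item[(i)] if $\lambda'<\overline d$, then $\E\,\cnt_c(\nabla U)\ge\lambda'n$;
\item[(ii)] if $\lambda'<\overline d-M^2(B-p)^+$, then $\E\,\cnt_c((\nabla U)_\cA)\ge\lambda'n$.
\end{itemize}
\end{lem}

\textit{Proof:} Apply Lemma~\ref{jac} to $F=U(Z)/\epsilon+\tilde Z$, as a map of $(Z,\tilde Z)$, where $\tilde Z$ is an independent standard Gaussian vector. Here $J_F^2$ is the determinant in (\ref{dimjac}). Also,
\[
h(F)-\Ent([U]_\epsilon)=h(F\mid[U]_\epsilon)-\Ent([U]_\epsilon\mid F),
\]
and both terms on the right lie in $[0,Cn]$. This proves (\ref{dimjac}).

We have $\frac12\log(1+s^2/\epsilon^2)\le1\{s\ge\epsilon\}\log(1/\epsilon)+1+s^2$. Thus (\ref{hermite}) and (\ref{dimjac}) give
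\[
n\Ent_\epsilon\le\Ent([U]_\epsilon)\le\E\,\cnt_\epsilon(\nabla U)\log(1/\epsilon)+Cn .
\]
A suitably small $\epsilon=c$ proves (i).

For (ii), fix $\eta>0$. Add independently selected times to $\cA$ to form a stationary ergodic set $\cA'$ of density $p'>B$, with $p'-p\le(B-p)^++\eta$. Choose $B'\in(B,p')$. Let $\Pi$ be the projection of $\ell^2(\mathbb Z)$ onto the band $[-B'/2,B'/2]$, and let $\Pi_n$ be its $n\times n$ section.

A nonzero sequence in the range of $\Pi$ extends to an entire function bounded by a multiple of $e^{\pi B'|\mathrm{Im}\,z|}$. By Jensen's formula, it cannot vanish on a set of density $p'>B'$. Hence, almost surely, the vectors $\Pi e_l$, $l\in\cA'$, span a dense subspace of the range of $\Pi$. By dominated convergence, there are an integer $\ell$ and random coefficients $|\Lambda_{il}|\le\ell$, vanishing unless $l\in\cA'$ and $|l-i|\le\ell$, such that
\[
\E\Big\|\Pi\Big(e_i-\sum_l\Lambda_{il}e_l\Big)\Big\|^2\le\eta\qquad\text{for all }i .
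\]
Let $\Lambda$ be the $n\times n$ matrix of these coefficients, with its first and last $\ell$ rows set to zero. Its operator norm is at most $\ell(2\ell+1)$. The matrix $Y=(I-\Lambda)\Pi_n$ satisfies $\E\|Y\|^2\le\eta n+2\ell$. Letting these matrices act on the time index, we have
\begin{equation}\label{split}
(I-Y)\nabla U=\Lambda\nabla U+(I-\Lambda)(I-\Pi_n)\nabla U .
\end{equation}
Since $B'>B$, we have $\E\|(I-\Pi_n)U\|^2=o(n)$. By (\ref{hermite}), the last term of (\ref{split}) has expected squared norm $o(n)$. On average, it therefore has $o(n)$ singular values above any fixed level. At most $4\|Y\|^2$ singular values of $Y$ exceed $1/2$, so
\[
\cnt_{c/2}((I-Y)\nabla U)\ge\cnt_c(\nabla U)-4M^2\|Y\|^2 .
\]
Finally, $\Lambda\nabla U$ involves only the rows at times in $\cA'$, and deleting a row lowers a count of singular values by at most one. With $c'=c/(4\ell(2\ell+1))$, Weyl's inequalities give
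\[
\E\,\cnt_{c'}((\nabla U)_\cA)\ge\E\,\cnt_c(\nabla U)-M^2\big((B-p)^++5\eta\big)n-o(n).
\]
Part (ii) now follows from (i), since $\eta$ is arbitrary.\done

We turn to (b) and (c). Choose $\lambda<\lambda'$ strictly between the report rate and the claimed threshold. Take $n$ so large that $\E k\le\lambda n$ and Lemma~\ref{rank} applies.

\emph{Step 1: reduction to a map of full rank.} The process $G-\E[G|Z]$ is independent of $Z$, and we append it to $\omega$. Given $(D,\omega)$, the reports are then polynomials in $Z$. Let $F$ be a largest subfamily of them with $J_F\not\equiv0$, and let $k$ now denote its size.

Almost surely, $F(Z)$ is a regular value of $F$. On a regular level set, the gradient of every report lies in the row space of $\nabla F$. Hence every report is constant on each connected component of that set. By Milnor's bound \cite{Milnor}, a real algebraic set in $\R^N$ defined in degree at most $q$ has at most $q(2q-1)^{N-1}$ components. So we can recover all the reports from $F(Z)$ after appending to $D$ an index with at most $(2q)^N$ values. The enlarged $D$ has at most $e^{Cn}$ values. In a scheduled scheme, the map $F$ depends on $\omega$ alone.

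\emph{Step 2: selecting coordinates that the reports miss.} For a set $X$ of coordinates of $U$, write $J_X=J_{(F,U_X)}$. We construct a random element $\cD$, which includes $D$, and a set $X$ determined by $(\cD,\omega)$. For almost every fixed $\omega$, with constants independent of $\omega$, they satisfy
\begin{equation}\label{select}
I(Z;\cD)\le Cn,\qquad \E\log\frac{J_X(Z)}{J_F(Z)}\ge-Cn .
\end{equation}
After averaging over $\omega$, they also satisfy, for some $c_1>0$,
\begin{equation}\label{many}
\E\,\#\{x\in X:\ x\text{ belongs to an active time}\}\ge c_1n .
\end{equation}

At a point $z$ with $J_F(z)>0$, let $A$ be any collection of rows of $\nabla U(z)$, and let $r=(\cnt_c(A)-k)^+$. The restriction of $A$ to the kernel of $\nabla F(z)$ has at least $r$ singular values of size at least $c$. The Cauchy--Binet formula gives $\sum_XJ_X(z)^2\ge c^{2r}J_F(z)^2$, where $X$ runs over the sets of $r$ rows of $A$. Thus some such $X$ satisfies
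\begin{equation}\label{CB}
J_X(z)\ge(c/2)^{M^2n}J_F(z).
\end{equation}
For (c), make this choice with $z=Z$ and $A=(\nabla U)_\cA$, and put $\cD=(D,X)$. Then (\ref{select}) is immediate, and (\ref{many}) holds with $c_1=\lambda'-\lambda$.

For (b), let $Z',Z''$ be independent standard Gaussian vectors. Let $\vartheta$ be independent of them and uniform on $\Theta=\{\vartheta\in[0,2\pi]:\sin^2\vartheta\ge1/2\}$. Extending the probability space, we may assume that all three are independent of $\omega$ and that
\[
Z=Z'\cos\vartheta+Z''\sin\vartheta .
\]
Choose $X$ as in (\ref{CB}), with $z=Z'$ and $A=\nabla U(Z')$. Then $\E|X|\ge(\lambda'-\lambda)n$. Put $\cD=(D,Z',\vartheta)$. Since $I(Z;Z',\vartheta)\le\frac N2\log2$, the first bound in (\ref{select}) holds.

For the second, recall Mahler's inequality \cite{Mahler}: on the unit circle, the maximum modulus of a polynomial of degree $m$ is at most $2^m$ times its geometric mean. Therefore a nonzero vector-valued trigonometric polynomial $P$ of degree $m$ satisfies
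\[
\frac1{2\pi}\int_0^{2\pi}\log\frac{\max\|P\|}{\|P(\vartheta)\|}\,d\vartheta\le m\log4 ,
\]
as is seen by projecting $P$ onto its direction at a maximum. The integrand is nonnegative, so its mean over $\Theta$ is at most $2m\log4$. Apply this to the vector of maximal minors of $\nabla(F,U_X)$ at $Z'\cos\vartheta+Z''\sin\vartheta$, whose degree is at most $qN$. For fixed $\omega$, we get
\[
\E\log J_X(Z)\ge\E\log J_X(Z')-Cn\ge\E\log J_F(Z')-Cn .
\]
The map $F$ is fixed and $Z'$ has the law of $Z$. Hence $\E\log J_F(Z')=\E\log J_F(Z)$, which is finite. This proves (\ref{select}).

To prove (\ref{many}), let $g$ lie in the support of $G(0)$, which is a linear space. Let $\psi(g)$ be the minimum over $\vartheta\in\Theta$ of the probability that $g\cos\vartheta+G(0)\sin\vartheta$ is an active state. The law of this vector is equivalent to that of $G(0)$, and is continuous in $\vartheta$ in total variation. Thus $\psi(g)>0$ by (A2). Choose $\psi_0>0$ with $M^2\Pr(\psi(G(0))<\psi_0)\le(\lambda'-\lambda)/2$. Conditioning on $(Z',\vartheta,\omega)$ gives (\ref{many}) with $c_1=\psi_0(\lambda'-\lambda)/2$.

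\emph{Step 3: the selected coordinates cannot be estimated.} Fix $\omega$. Apply the upper bound of Lemma~\ref{jac} to $(F,U_X)$ and the lower bound to $F$. Subtracting and using (\ref{select}) gives
\begin{equation}\label{residual}
h(U_X\mid F(Z),\cD)\ge-Cn .
\end{equation}
Let $\hat Q_1,\dots,\hat Q_n$ be any functions of the feedback and $\omega$, with coordinates $\hat U_x$. We bound the entropy in (\ref{residual}) by the cross-entropy with the product over $x\in X$ of the densities
\[
u\longmapsto\frac{1\{|u-\hat U_x|\le\delta\}}{4\delta}+\frac{e^{-|u|}}4 .
\]
Since $\sum_x\E|U_x|\le Cn$, this gives
\[
\log(1/\delta)\ \E\,\#\{x\in X:|U_x-\hat U_x|\le\delta\}\le Cn .
\]
Average over $\omega$, and fix $\delta$ with $C/\log(1/\delta)\le c_1/2$. By (\ref{many}), with $c_2=c_1/(2M^2)$,
\begin{equation}\label{error}
\frac1n\sum_{i=1}^n\Pr\big(i\in\cA,\ \|\hat Q_i-Q(i)\|>\delta\big)\ge c_2 .
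\end{equation}

\emph{Step 4: loss of capacity.} For $\Sigma\succeq0$, define
\[
\mathcal L(Q,\Sigma)=\big[\log\det(I+Q\Sigma(Q))-\nu\tr\Sigma(Q)\big]-\big[\log\det(I+Q\Sigma)-\nu\tr\Sigma\big].
\]
Hadamard's inequality in an eigenbasis of $Q$ shows that $\mathcal L\ge0$, with equality only at $\Sigma=\Sigma(Q)$. Also, $\mathcal L$ is continuous and tends to infinity with $\|\Sigma\|$.

Consider a reliable code of rate $R$. Let $\Sigma_i$ be the conditional mean of $x_ix_i^*$ given the fading and $\omega$. It is a function of the feedback and $\omega$, since the message is independent of the fading and $\omega$. Fano's inequality, the Gaussian entropy bound and the power constraint give
\begin{equation}\label{fano}
R\le\frac1n\sum_i\E\log\det(I+Q(i)\Sigma_i)+o(1)
\le C_\infty-\frac1n\sum_i\E\,\mathcal L(Q(i),\Sigma_i)+o(1).
\end{equation}
Define $\chi(\Sigma)$ by applying $x\mapsto(1/\nu-x)^{-1}$ to the $\rho$ largest eigenvalues of $\Sigma$ and setting the others to zero. Set $\chi=0$ where this is ambiguous or undefined. If $Q$ is active, then $\chi$ is continuous at $\Sigma(Q)$ and $\chi(\Sigma(Q))=Q$. Consequently,
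\[
\mathcal L_\delta(Q)=\inf\{\mathcal L(Q,\Sigma):\|\chi(\Sigma)-Q\|>\delta\}>0 .
\]
Choose $c_3>0$ with $\Pr(0\in\cA,\ \mathcal L_\delta(Q(0))<c_3)\le c_2/2$. Apply (\ref{error}) with $\hat Q_i=\chi(\Sigma_i)$. The average of $\mathcal L$ in (\ref{fano}) is then at least $c_2c_3/2$, so $R\le C_\infty-c_2c_3/2$.\done

\section{Rayleigh Channel}\label{Ray}
In this section, the entries of $H$ are i.i.d.\ zero-mean circular Gaussian processes of unit variance, with Doppler spectral density $S$. Suppose that the set $E=\{S>0\}$ lies in an interval of length $B/2<1/2$, and let $W$ be its Lebesgue measure. Conditions (A1) and (A2) then hold. No regularity of $S$ or $E$ is assumed.

\begin{thm}\label{rayleigh}
For this channel,
\[
2M\min(L,M)\,W\le d\le\min(2LMW,\ M^2B).
\]
Hence $d=2M\min(L,M)W$ if $L\le M$, or if $E$ is an interval.
\end{thm}

The last statement follows from the bounds, since for an interval we may take $B=2W$.

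\subsection{Upper Bound}
It is shown in \cite{GK} that the upper information dimension rate of a stationary real vector sequence of finite variance is at most the integral over $[-1/2,1/2]$ of the rank of the derivative of its spectral distribution. This gives $M^2B$ for $Q$, and $2LMW$ for the real and imaginary parts of $H$. By (\ref{fact}), $\Ent([Q(i)]_\epsilon\mid[H(i)]_\epsilon)\le C$, so the second bound applies to $Q$ as well.

\subsection{Lower Bound}
Let $K$ be the covariance matrix of $n$ consecutive samples of one entry of $H$. For sequences $A,A'$ of $n$ complex $L\times M$ matrices, define
\[
\cT(A,A')=[\cT_1\ \ \cT_2]:\ (v,v')\longmapsto\big(A_i'^{\,T}V_i+V_i'^{\,T}A_i\big)_{i\le n}.
\]
Here $V=K^{1/2}v$ and $V'=\bar K^{1/2}v'$, with the square roots acting on the time index. The derivative of $H^*H$ in the direction $V$ is $H^*V+V^*H$. Thus $\cT(H,\bar H)$ is the complexification of $\nabla U$, up to unitary changes of coordinates. Put
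\[
\Psi(A,A')=\tfrac12\log\det(I+\epsilon^{-2}\cT\cT^*).
\]
By (\ref{dimjac}), $\Ent([U]_\epsilon)\ge\E\Psi(H,\bar H)-Cn$. The determinant is a sum of squared moduli of polynomials in $(A,A')$, so $\Psi$ is plurisubharmonic. Also, $\Psi(\zeta A,\zeta A')=\Psi(A,A')$ for $|\zeta|=1$.

\emph{Step 1: decoupling $H$ from $\bar H$.} Let $H_1,H_2$ be independent copies of $H$. For $|\zeta|=1$, the process $(\zeta H_1+\zeta^{-1}H_2)/\sqrt2$ has the law of $H$. Multiplying it and its conjugate by $\zeta$ gives the pair
\[
\big(\zeta^2H_1+H_2,\ \bar H_1+\zeta^2\bar H_2\big)/\sqrt2,
\]
which is a polynomial in $\zeta$. The sub-mean inequality at $\zeta=0$ yields
\[
\E\Psi(H,\bar H)\ge\E\Psi(H_2/\sqrt2,\bar H_1/\sqrt2).
\]

\emph{Step 2: moving to the edge of the band.} Fix a small $\eta>0$. We can choose $c_0>0$ and sets $E_0,E_1\subset\{S\ge c_0\}$ such that $E_0$ lies to the left of $E_1$, $|E_0|>0$ and $|E_1|\ge W-\eta$. Write $H_2/\sqrt2=g+g_1$ and $H_1/\sqrt2=g'+g_1'$, where the four summands are independent circular Gaussian processes, and $g,g'$ have i.i.d.\ entries with spectral density $\frac{c_0}{2}1_{E_0}$.

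Multiplication of $(g_1,\bar g_1')$ by a unimodular number preserves its law. A second sub-mean inequality therefore gives $\E\Psi(H,\bar H)\ge\E\Psi(g,\bar g')$. Replacing $K$ by the smaller covariance matrix $K_1$ with spectral density $c_01_{E_1}$ can only decrease $\Psi$. From now on, $\cT$ is formed from $(g,\bar g')$ and $K_1$.

\emph{Step 3: counting singular values.} Let $m=\min(L,M)$. By Szeg\H{o}'s theorem, $K_1$ has $(|E_1|-o(1))n$ eigenvalues of size at least $c_0/2$. The first $m$ rows of $g_i'$ have full rank almost surely. Their smallest singular value exceeds a positive constant, except with probability $\eta$. Restrict $V$ to these $m$ rows and to these eigenvectors of $K_1$, and require it to vanish at the exceptional times. For some $c>0$, this shows that
\[
\E\,\cnt_c(\cT_1)\ge mM(W-2\eta)n-o(n).
\]
The same bound holds for $\cT_2$.

The two parts are nearly orthogonal. Let $r_0$ and $r_1$ be the covariance functions with spectral densities $\frac{c_0}21_{E_0}$ and $c_01_{E_1}$, and put $r_2=r_1\bar r_0$. The $(i,i')$ block of $\E\cT_1\cT_1^*$ and the $(i',i)$ block of $\E\cT_2\cT_2^*$ both equal $L\,r_2(i-i')I$. Since $\cT_1$ and $\cT_2$ are independent,
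\[
\E\|\cT_1^*\cT_2\|^2=L^2M^2\sum_{|l|<n}(n-|l|)\,r_2(l)^2 .
\]
The sequence $r_2$ has a bounded spectral density $S_2$ supported in $[0,1/2]$. Hence $\sum_lr_2(l)^2=\int S_2(f)S_2(-f)\,df=0$, and the series converges absolutely. It follows that $\E\|\cT_1^*\cT_2\|^2=o(n)$. Weyl's inequalities for the block matrix $\cT^*\cT$ now give
\[
\cnt_{c/\sqrt2}(\cT)\ge\cnt_c(\cT_1)+\cnt_c(\cT_2)-8c^{-4}\|\cT_1^*\cT_2\|^2 .
\]
Each of these singular values contributes at least $\log(1/\epsilon)-C$ to $\Psi$, and the other contributions are nonnegative. Letting $n\to\infty$, we obtain
\[
\Ent_\epsilon\ge2mM(W-2\eta)\log(1/\epsilon)-C .
\]
Finally, let $\epsilon\to0$ and then $\eta\to0$.\done

\begin{cor}\label{adaptive}
Let $M=1$ and let $E$ be an interval. The infimum of the report rates at which the capacity equals $C_\infty$ is $2W$ for scheduled schemes, and $\min(2W,p)$ for general schemes.
\end{cor}

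\textit{Proof:} Here $d=B=2W$, so the threshold in Theorem~\ref{main}(c) is $\min(2W,p)$. Every rate above $2W$ is sufficient by Theorem~\ref{main}(a). The rate $p$ is attained by flagging the active times with one bit per channel use, and reporting $Q(i)$ without delay at those times only.\done

\textit{Remark:} The dither cannot be removed from Theorem~\ref{main}(a). Take $L=M=1$, an integer $T\ge3$, and a flat spectrum on $[0,w]\cup[1/T,1/T+w]$. Then $d=4w$ is arbitrarily small. We can write $H(t)=H_1(t)+e^{2\pi\sqrt{-1}\,t/T}H_2(t)$ with $H_1,H_2$ i.i.d. Undithered samples depend only on $H_1+H_2$, which is independent of $H_1-H_2$. At all other channel uses, $H(i)$ thus has an independent Gaussian component whose variance is bounded below. By (\ref{fano}), the capacity is less than $C_\infty$.

\section{Performance Evaluation}\label{eval}
Consider Clarke's spectrum with normalized maximum Doppler frequency $f_D<1/4$, for which $W=2f_D$. By Theorems~\ref{main} and~\ref{rayleigh}, the critical feedback period is
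\[
T^\star=\frac1{4f_D\,M\min(L,M)} .
\]
Two linear strategies serve as benchmarks. The first cycles through $M^2$ fixed beams and predicts each received power as a band-limited signal. It uses $4f_DM^2$ reports per channel use. The second reports the real and imaginary parts of all entries of $H$ at their Nyquist rate, and uses $4f_DLM$. The table lists the limiting periods, in channel uses, for $f_D=10^{-5}$.

\begin{center}
\begin{tabular}{cc|ccc}
$L$ & $M$ & $T^\star$ & linear prediction of powers & entries of $H$\\ \hline
1 & 1 & 25000 & 25000 & 25000\\
1 & 8 & 3125 & 391 & 3125\\
1 & 64 & 391 & 6.1 & 391\\
8 & 2 & 6250 & 6250 & 1563
\end{tabular}
\end{center}

For $L<M$, nonlinear prediction saves a factor $M/L$ over the first benchmark, and power reports become as efficient as coherent ones. For $L>M$, the additional receive antennas require no additional feedback.

For $L=M=1$ we have $p=e^{-\nu}$. By Corollary~\ref{adaptive}, adaptive reporting lowers the critical rate exactly when $\nu>\log(1/(4f_D))$. For $f_D=10^{-5}$, this requires a signal-to-noise ratio below about $-65$ dB.

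\section{Conclusion}\label{con}
For band-limited polynomial-Gaussian fading that satisfies (A1) and (A2), the critical rate of scheduled polynomial reports is the information dimension rate of $H^*H$, and dithered periodic power reports attain it. When $p\ge B$, adaptation through a digital link of finite rate does not lower it. The results concern noiseless reports, and we have not given an efficient predictor. We have not settled the behavior exactly at the critical rate, adaptation of continuous parameters to the exact values of earlier reports, or the value of $d$ for $L>M$ when the Doppler support is not an interval.

\end{document}
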